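\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[a4paper,centering,scale=0.75]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{hypothesis}[proposition]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\renewcommand{\d}{\mathrm{d}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\me}{\mathsf{e}}
\newcommand{\mv}{\mathsf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
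\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Reaction-diffusion equations on networks\\
with strong impulsive noise: a black noise limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study reaction-diffusion equations on a finite network, with constant diffusion coefficients and a drift equal to $-|u|^{s-1}u$ up to a lower order Lipschitz term. The nodes obey a dynamical Kirchhoff law forced by independent symmetric L\'evy processes, none of which is compound Poisson. We let the intensity of the forcing tend to infinity. For $2<s<3$ we prove that the solutions are tight and remain random inside the edges, and that every subsequential limit is driven by a black noise in the sense of Tsirelson and Vershik. Moreover, each Wiener--It\^o chaos component of fixed positive order of the solution tends to zero. The upper bound on $s$ is sharp: at the FitzHugh-Nagumo exponent $s=3$ the limit is deterministic.
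\end{abstract}

\section{Introduction}

Bonaccorsi, Marinelli and Ziglio \cite{BMZ} describe a neuronal tissue by a nonlinear diffusion on the edges of a finite graph, coupled to stochastic differential equations at the nodes. The L\'evy noise in the node equations represents the impulses sent by the surrounding neurons. They prove well-posedness for quasi-dissipative drifts of polynomial growth. We ask what such a network transmits when this input is very strong. We multiply the noise by a number $\sigma$, keep all other data fixed, and let $\sigma\to\infty$.

We assume that the diffusion coefficient is constant on each edge and that the drift is $-|u|^{s-1}u$ plus a Lipschitz term of growth at most $|u|^{(s-1)/2}$. Every node receives an independent symmetric L\'evy process which is not compound Poisson. No moment or regular variation condition is imposed. For $2<s<3$, Theorem \ref{th:main} gives the following picture.
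\begin{enumerate}
\item The solutions are tight inside the edges and stay random. At a small distance $x$ from a node, their limiting variance has the exact order $x^{-4/(s-1)}$.
\item Every subsequential limit is a classical solution of the deterministic equation on each edge. Its randomness enters through singularities at the nodes, and these singularities form a \emph{black noise}.
\item For each $k\ge1$, the projection of the solution on the $k$-th Wiener--It\^o chaos of the input tends to zero. In particular, for a pure jump input, resampling any fixed fraction of the impulses gives an asymptotically independent response.
\end{enumerate}
For $s=3$ the limit is instead deterministic (Theorem \ref{th:cubic}). We do not prove that the limit law is unique when $s<3$, and we do not treat $s\le2$.

A black noise has stationary independent increments, like a white or Poisson noise, but no nonzero square integrable observable of it is additive over time intervals. An evolution driven by a black noise therefore lies outside the It\^o--L\'evy framework in which the model is posed. The first examples were built by Tsirelson and Vershik \cite{TV} from an infinite cascade of nonlinear filters. Examples arising from natural models include the coalescing Brownian flow \cite{Ts}, the subsequential scaling limits of critical planar percolation \cite{SS}, the directed landscape \cite{HP} and the critical stochastic heat flow \cite{GT}. The discrete counterpart is noise sensitivity \cite{BKS}. We know of no earlier example produced by a dissipative parabolic equation with finite-dimensional additive forcing.

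Work on networks with noise at the nodes has dealt with regularity, long-time behaviour and the strong Feller property at fixed intensity, see e.g.\ \cite{BM,FKS,KS}. The closest boundary value problems are those with Dirichlet white noise \cite{AB,BGPR,DZ}, where the solution is singular at the boundary but remains a functional of that white noise. For cubic equations, singular limits which erase a noise or produce a Dirichlet condition appear in \cite{GH,HRW}. Critical and supercritical random initial data are studied in \cite{CD,GRZ,PY}, where the limits are Gaussian.

The mechanism is as follows. The absorption bounds the solution by a multiple of $x^{-2/(s-1)}$ whatever the input, as in the work of Keller and Osserman \cite{Ke,Os}. A rapidly fluctuating signal transmitted by the linear heat equation decays like $x^{-1}$, which is slower if $s<3$. The signal thus meets the bound at every length scale, and a single edge behaves like the cascade of \cite{TV}. The main step of the proof shows that the \emph{largest} effect of the input on a short time interval is controlled by the \emph{typical} effect of the input on a slightly earlier one. An additive observable would have Gaussian increments, and their tails are incompatible with this bound. The borrowed tools are positive association and Strassen's coupling, the iteration familiar from Carleson estimates (cf.\ \cite{Sa}), and Jensen's inequality in the Feynman--Kac formula, which is also used for variance lower bounds in \cite{PY}.

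Section \ref{sec:set} contains the assumptions and the deterministic estimates. In Section \ref{sec:limit} we first prove a criterion for a random solution on the half-line to generate a black noise. We then verify it for a single node, and finally pass to the network.

\section{Setting of the problem}\label{sec:set}

The letters $c$ and $C$ denote positive constants which may change from line to line. Except in Proposition \ref{pr:wp}, they do not depend on $\sigma$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. For $2<s\le3$ we set
\[
g(u)=|u|^{s-1}u,\qquad \beta=\frac2{s-1}\in[1,2),\qquad
K=\big(\beta(\beta+1)\big)^{1/(s-1)},\qquad N=\beta+2 .
\]
Then $Kx^{-\beta}$ solves $u''=g(u)$, and $sK^{s-1}=N(N-1)$.

The network is a finite graph without loops or isolated vertices. It has vertices $\mv_1,\dots,\mv_n$ and edges $\me_j=[0,\ell_j]$, $j=1,\dots,m$, and $\Gamma(\mv_i)$ is the set of indices of the edges at $\mv_i$. Whenever a vertex is under discussion, $x$ is the distance from it along each incident edge. We consider
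\begin{gather}
\partial_tu_j=\partial_x^2u_j-g(u_j)+h_j(u_j),\label{eq:edge}\\
p_i(t)=u_j(t,\mv_i),\qquad j\in\Gamma(\mv_i),\label{eq:cont}\\
\d p_i=\Big(\gamma_i-b_ip_i+\sum_{j\in\Gamma(\mv_i)}\mu_j\,\partial_xu_j(t,\mv_i)\Big)\d t+\sigma\,\d L_i .\label{eq:node}
\end{gather}
The initial datum is a fixed deterministic continuous function on the graph. Constant diffusion coefficients have been absorbed into $\ell_j$ and $\mu_j$. The constants $\gamma_i$ allow a translation of the unknown.

\begin{hypothesis}\label{hp1}
We have $2<s\le3$, $\mu_j>0$, $b_i\ge0$ and $\gamma_i\in\R$. Each $h_j$ is Lipschitz continuous, and $|h_j(u)|\le C(1+|u|^{(s-1)/2})$.
\end{hypothesis}

\begin{hypothesis}\label{hp2}
The processes $L_1,\dots,L_n$ are independent symmetric real L\'evy processes, with time running over $\R$. Each has an infinite L\'evy measure or a nonzero Gaussian part.
\end{hypothesis}

Both hypotheses are in force throughout. The next definition is from \cite{Ts,TV}.

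\begin{definition}
A \emph{noise} is a standard probability space with a measurable group of measure preserving time shifts and a shift covariant family of $\sigma$-fields $(\FF_{a,b})_{a<b}$. These must generate the whole $\sigma$-field and, for $a<b<c$, the fields $\FF_{a,b}$ and $\FF_{b,c}$ must be independent and generate $\FF_{a,c}$. The noise is \emph{black} if it is not trivial and $Y=0$ is the only square integrable variable such that
\begin{equation}\label{eq:additive}
\E[Y|\FF_{a,c}]=\E[Y|\FF_{a,b}]+\E[Y|\FF_{b,c}]\qquad\text{for all }a<b<c .
\end{equation}
\end{definition}

Let $\delta$ range over $\{4^{-l}:l\ge0\}$, and call the intervals $(k\delta,(k+1)\delta)$, $k\in\mathbb Z$, the $\delta$-cells. A square integrable variable on a noise has an orthogonal (Hoeffding) decomposition $F=\sum_JF_J$, indexed by finite sets of $\delta$-cells. The term $F_J$ depends only on the cells in $J$ and has mean zero in each of them. Let $\Pi_{k,\delta}F$ be the sum of the terms with $1\le|J|\le k$. As $\delta\downarrow0$ the projections $\Pi_{k,\delta}$ decrease strongly to a projection $\Pi_k$, whose range we call $\PP_k$. Every solution of \eqref{eq:additive} belongs to $\PP_1$. The following fact is standard, see \cite{Ts}.

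\begin{lemma}\label{le:chaos}
If $\PP_1=\{0\}$, then $\PP_k=\{0\}$ for every $k$. This property passes to finite products of independent noises.
\end{lemma}

\begin{proof}
Let $F\in\PP_k$ and let $J$ be a set of $k$ cells of the same size. Each component of $F_J$ for a finer partition involves exactly one subcell of each cell of $J$. Hence $F_J$ lies in a tensor product of subspaces of $\PP_1$, and vanishes. Thus $F\in\PP_{k-1}$, and we conclude by induction. An element of $\PP_k$ for a product belongs, as a function of any one factor, to $\R\oplus\PP_k$ for that factor. It therefore depends on none of the factors.
\end{proof}

\subsection{Well-posedness and comparison}

We need a pathwise version of the well-posedness result of \cite{BMZ}. It also holds, with the same proof, for one vertex attached to the half-line $(0,\infty)$, with $h=0$ and a bounded square integrable initial datum.

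\begin{proposition}\label{pr:wp}
Fix $\sigma$ and $T$. The solution map of \eqref{eq:edge}--\eqref{eq:node}, defined for step inputs $L$ on $[0,T]$, is Lipschitz for the uniform norms. It therefore extends to all c\`adl\`ag inputs. The solution is nondecreasing in the initial datum and in the increments of $L$.
\end{proposition}

\begin{proof}
The linear part is the self-adjoint operator on $\prod_jL^2(\me_j,\mu_j\d x)\times\R^n$ associated with the Dirichlet form $\sum_j\mu_j\int|u_j'|^2+\sum_ib_ip_i^2$, see \cite{BMZ,MR}. Its semigroup is analytic, positive and contractive in the uniform norm. The function $h_j-g$ is locally Lipschitz, with derivative bounded above by some $A\ge0$. For a step input there is thus a unique bounded solution, which is strong between the jumps and obeys the comparison principle. Testing with $\chi(x)=(1-x/r)_+$, where $r<\min_j\ell_j$, gives
\begin{multline}\label{eq:weak}
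\d\Big(p_i+\sum_{j\in\Gamma(\mv_i)}\mu_j\int\chi u_j\Big)\\
=\Big(\gamma_i-b_ip_i+\sum_{j\in\Gamma(\mv_i)}\mu_j\Big[\frac{u_j(t,r)-p_i}{r}+\int\chi\,(h_j-g)(u_j)\Big]\Big)\d t+\sigma\,\d L_i .
\end{multline}

Let $u,u'$ correspond to step inputs $L,L'$ vanishing at time $0$. Let $Z$ solve the linear problem with input $L-L'$, zero initial datum and $\gamma_i=0$. The supremum $Z^*(t)$ of $|Z|$ up to time $t$ equals its supremum over the nodes. For small $r$, the linear version of \eqref{eq:weak} gives
\[
Z^*(t)\le\tfrac12Z^*(t)+C\int_0^tZ^*+\sigma\|L-L'\|_\infty,
\]
so $\|Z\|_\infty\le C\|L-L'\|_\infty$. The function $Y=u-u'-Z$ satisfies homogeneous node conditions and $\partial_tY=\partial_x^2Y+a(t,x)(Y+Z)$ with $a\le A$. By comparison, $|Y|\le(2e^{At}-1)\|Z\|_\infty$. This proves the Lipschitz bound. Monotonicity passes to the limit if two inputs are approximated on a common partition.
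\end{proof}

We denote this solution by $u^\sigma$. It is a mild solution in the sense of \cite{BMZ}, it satisfies \eqref{eq:weak}, and it is classical inside the edges. The energy inequalities below concern differences of solutions in which the noise cancels. They are derived for step inputs and pass to the limit in integrated form. Comparison on a single edge gives
\begin{equation}\label{eq:KOnet}
|u_j^\sigma(t,x)|\le C\big(x^{-\beta}+(\ell_j-x)^{-\beta}\big).
\end{equation}

We shall use two facts about order. The first is the Harris inequality. Two bounded functionals of a L\'evy process are nonnegatively correlated if they are nondecreasing in its increments and continuous for the uniform norm on a bounded interval. The same then holds for their bounded pointwise limits. For the jump part this is \cite[Theorem 20.4]{LP}. For the Gaussian part it follows from \cite{EPW} by polygonal interpolation.

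The second is Strassen's theorem, see \cite{KKO}. Let $\Q^-,\Q^+$ be laws on a compact metric space with a closed partial order. If $\int F\,\d\Q^-\le\int F\,\d\Q^+$ for all continuous nondecreasing $F$, then there are random elements $w^-\le w^+$ with these laws.

\subsection{The deterministic problem on the half-line}

Let $\KK$ be the set of all classical solutions of
\begin{equation}\label{eq:half}
\partial_tv=\partial_x^2v-g(v),\qquad (t,x)\in\R\times(0,\infty),
\end{equation}
with no boundary condition. We give it the pointwise order and the topology of locally uniform convergence. Comparison with $K(x-r)^{-\beta}+K(R-x)^{-\beta}+C(t-t_0)^{-\beta/2}$ yields
\begin{equation}\label{eq:KO}
|v(t,x)|\le Kx^{-\beta},\qquad v\in\KK .
\end{equation}
By interior estimates, $\KK$ is compact. It is invariant under time shifts, under $v\mapsto-v$, and under the scalings $\RR_\rho v(t,x)=\rho^\beta v(\rho^2t,\rho x)$. The difference $z=v-w$ of two elements solves $\partial_tz=\partial_x^2z-Vz$, where $V=\int_0^1g'(\theta v+(1-\theta)w)\,\d\theta$ satisfies
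\begin{equation}\label{eq:V}
c(|v|+|w|)^{s-1}\le V\le s\max(|v|,|w|)^{s-1}\le N(N-1)x^{-2}.
\end{equation}

Let $P_t$ be the Dirichlet heat semigroup on $(0,\infty)$ and let $\varphi_h(x)=xh^{-3/2}e^{-x^2/4h}$, so that $P_t\varphi_h=\varphi_{t+h}$. The reflection formula and $1\le\beta<2$ give
\begin{equation}\label{eq:P}
P_t(x,y)\le C\min\Big\{\frac{xy}{t^{3/2}}e^{-(x-y)^2/4t},\ \frac yt\Big\},\qquad
P_t(x^{-\beta})\le Cxt^{-(1+\beta)/2}.
\end{equation}
The heat kernel of $\partial_x^2-N(N-1)x^{-2}$ is the Bessel kernel
\begin{equation}\label{eq:bessel}
\frac{\sqrt{xy}}{2t}\,I_{N-1/2}\Big(\frac{xy}{2t}\Big)e^{-(x^2+y^2)/4t}\ \ge\ c\,(xy)^Nt^{-N-1/2}e^{-(x^2+y^2)/4t}.
\end{equation}

We write $v\preceq w$ on an open set of times if $(v-w)_+\to0$ as $x\to0$, locally uniformly on that set. We write $v\sim w$ if both $v\preceq w$ and $w\preceq v$. These relations replace the boundary values, which need not exist. The next lemma says that single instants carry no boundary information. This is where $s>2$ is essential; compare the removability results of \cite{MV}.

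\begin{lemma}\label{le:splice}
Let $v,w\in\KK$.
\begin{enumerate}
\item[(i)] If $v\preceq w$ on $(a,b)$ minus a finite set, then $(v-w)_+(b)\le P_{b-a}(v-w)_+(a)$. If this relation holds with $a=-\infty$, then $v\le w$ up to time $b$.
\item[(ii)] Let $S$ be a finite union of intervals. There is a unique $v[S,w]\in\KK$ which is $\sim w$ in the interior of $S$ and $\sim v$ in the interior of $\R\setminus S$. The map $(v,w)\mapsto v[S,w]$ is continuous, nondecreasing and odd.
\item[(iii)] If $v=w$ for $t\le a$, then $|v-w|(t,x)\le Cx^{-\beta}e^{-x^2/(5(t-a))}$ for $t>a$. If also $v\sim w$ on $(a+1,\infty)$, then $|v-w|(t)\le C\varphi_{t-a+1}$ for $t\ge a+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On a compact subinterval without exceptional times, $(v-w)_+$ is a bounded subsolution of the heat equation vanishing at $x=0$. This gives the inequality there. It extends to the endpoints and across the exceptional times by dominated convergence, using \eqref{eq:KO}, \eqref{eq:P} and $\int_0^1y^{1-\beta}\d y<\infty$. For the last claim let $a\to-\infty$ and use \eqref{eq:P}.

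(ii) Uniqueness, monotonicity and oddness follow from (i). By iteration it suffices to prove existence and continuity for $S=(a,\infty)$. Solve \eqref{eq:half} on $(a,\infty)\times(r,\infty)$ with initial datum $v(a)$ and boundary datum $w(\cdot,r)$, and extend the solution by $v$ for $t\le a$. It obeys \eqref{eq:KO}, and for $t>a$ its distance from $w$ is at most
\[
P_{t-a}|v-w|(a)\le Cx(t-a)^{-(1+\beta)/2}.
\]
Any limit as $r\to0$ is the required element. The displayed bound is stable under limits in $(v,w)$, so compactness and uniqueness give continuity.

(iii) On $(r,\infty)$ the subsolution $|v-w|$ is at most $2Kr^{-\beta}e^{-(x-r)^2/(4(t-a))}$. Take $r=x/10$ to get the first bound. By \eqref{eq:P} and the inequality $y^2/8+(x-y)^2/4\ge x^2/12$, we have $P_1(x^{-\beta}e^{-x^2/5})\le C\varphi_3$. The second bound now follows from (i).
\end{proof}

The following estimate is the basis of the paper. Up to a constant, a positive perturbation dominates every perturbation of the boundary behaviour made a little later, at all subsequent times and distances.

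\begin{lemma}\label{le:harnack}
Let $0<x_*\le1/2$. Let $v_1,\dots,v_4\in\KK$ coincide for $t\le0$ and be pairwise $\sim$ on $(3,\infty)$. Assume that $v_3=v_4$ for $t\le2$, that $v_1\ge v_2$, and that $(v_1-v_2)(1,x_0)\ge1$ for some $x_0\in[x_*,2x_*]$. Then
\[
|v_3-v_4|\le C\,(v_1-v_2)\qquad\text{on }[5,\infty)\times(0,\infty),
\]
where $C$ depends only on $s$ and $x_*$.
\end{lemma}

\begin{proof}
Put $z=v_1-v_2$, and let $V$ and $V'$ be the potentials of $z$ and of $v_3-v_4$. Fix $T\ge5$ and $X>0$. Let $\xi$ be Brownian motion with generator $\partial_x^2$, started at $X$, and let $\tau$ be its hitting time of $0$. For $\psi\ge0$ and $t\le T$ set
\[
\Lambda_t\psi=\E\Big[\psi(\xi_{T-t})\exp\Big(-\int_0^{T-t}V(T-r,\xi_r)\,\d r\Big);\ \tau>T-t\Big].
\]
Since $V\ge0$, we have $\Lambda_t\psi\le\Lambda_{t+h}P_h\psi$. The Feynman--Kac formula gives $\Lambda_tz(t)\le z(T,X)$.

We first compare the potentials. Lemma \ref{le:splice} and \eqref{eq:P} give, for $t\ge4$ and all $i,j$,
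\[
|v_i-v_j|(t,x)\le C\min(xt^{-3/2},t^{-1})\le Cx^{2-\beta}t^{\beta/2-2}.
\]
On the range allowed by \eqref{eq:KO} we have $|g''|\le Cx^{\beta-2}$. Hence $\sup_x|V-V'|\le Ct^{\beta/2-2}$, which is integrable on $(4,\infty)$. Also $|v_3-v_4|(4)\le C\varphi_3$ by Lemma \ref{le:splice}(iii). The Feynman--Kac formula for $v_3-v_4$ therefore yields
\begin{equation}\label{eq:H1}
|v_3-v_4|(T,X)\le C\Lambda_4\varphi_3 .
\end{equation}

Next, by equicontinuity of $\KK$, we have $z(1,\cdot)\ge1/2$ on an interval of fixed length around $x_0$. By \eqref{eq:V} and \eqref{eq:bessel}, $z(t,x)\ge cx^Ne^{-x^2/12}$ for $4\le t\le5$. Thus
\[
\Lambda_t(\varphi_31_{x>r})\le Cr^{1-N}z(T,X),\qquad 4\le t\le5 .
\]
For $r\le\sqrt h\le1$, \eqref{eq:P} gives $P_h(\varphi_31_{x\le r})\le C(r/\sqrt h)^3\varphi_3$. Choosing $r$ to be a small fixed multiple of $\sqrt h$, we obtain
\[
\Lambda_t\varphi_3\le2^{-N}\Lambda_{t+h}\varphi_3+Ch^{(1-N)/2}z(T,X),\qquad 4\le t<t+h\le5 .
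\]
Iterate from $t=4$ with $h=2^{-1},2^{-2},\dots$. The resulting series converges, and the remainder tends to zero because $\Lambda_t\varphi_3\le\sup\varphi_3$. Hence $\Lambda_4\varphi_3\le Cz(T,X)$. Together with \eqref{eq:H1}, this proves the lemma.
\end{proof}

\section{The strong noise limit}\label{sec:limit}

\subsection{Random solutions on the half-line}

We begin with the class of laws that will arise near a node.

\begin{definition}
A law $\Q$ on $\KK$ is \emph{admissible} if
\begin{enumerate}
\item it is invariant under time shifts and under $v\mapsto-v$;
\item continuous nondecreasing functions on $\KK$ are nonnegatively correlated under $\Q$;
\item $v[(0,\infty),w]$ has law $\Q$ whenever $v$ and $w$ are independent with law $\Q$.
\end{enumerate}
\end{definition}

The scalings $\RR_\rho$ preserve admissibility. For a stationary centered random element $v$ of $\KK$ we write
\[
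G(x)=x^{2\beta}\,\E\,v(0,x)^2\le K^2 .
\]
Under $\RR_\rho$ this function becomes $G(\rho\,\cdot)$.

Put $v_S=0[S,v]$, and let $\FF_{a,b}$ be generated by $v_{(a,b)}$. By Lemma \ref{le:splice}, the pair $(v_{(a,b)},v_{(b,c)})$ and the element $v_{(a,c)}$ are continuous functions of each other, and $v_{(-a,a)}\to v$ as $a\to\infty$. Under an admissible law, $v_{(-\infty,a)}$ and $v_{(a,\infty)}$ are independent for every $a$. Hence $(\KK,\Q,\FF_{a,b})$ is a noise. It also follows that $v[S,w]$ has law $\Q$ for independent $v,w$ of law $\Q$, and that
\begin{equation}\label{eq:condexp}
\E[F|\FF_{a,b}](w)=\int F\big(v[(a,b),w]\big)\,\Q(\d v).
\end{equation}

\begin{lemma}\label{le:tilt}
For every $\eta>0$ there are $x_*\in(0,1/2]$ and $c_0>0$ with the following property. Let $\Q$ be admissible, with $G(x_0)\ge\eta$ for some $x_0\in[x_*,2x_*]$. Then there are a centered $\FF_{0,1}$-measurable function $\zeta$ with $|\zeta|\le1$, random elements $v,v^-,v^+$ of $\KK$, and an event $B$ such that:
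\begin{enumerate}
\item $v$ has law $\Q$, $B$ is independent of $v$, and $\P(B)\ge c_0$;
\item $v^-\le v^+$, and $v^\pm\sim v$ outside $[0,1]$;
\item $\E(v^+-v^-)(t,x)=\E[\zeta(v)v(t,x)]$ for all $(t,x)$;
\item $(v^+-v^-)(1,x_0)\ge1$ on $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\zeta(v)=K^{-1}x_0^\beta\,v_{(0,1)}(1,x_0)$ is continuous, nondecreasing, odd and bounded by $1$. By Lemma \ref{le:splice}(i) and \eqref{eq:P},
\begin{equation}\label{eq:zeta}
|v(1,x_0)-Kx_0^{-\beta}\zeta(v)|\le Cx_0\qquad\text{for all }v\in\KK .
\end{equation}
Put $\theta=\eta/(4K^2)$. For small $x_*$ we then have $\E\zeta^2\ge2\theta$. Positive correlation and Strassen's theorem provide $w^-\le w^+$ with laws $\Q$ and $(1+\zeta)\Q$. The variable $\zeta(w^+)-\zeta(w^-)$ lies in $[0,2]$ and has mean $\E\zeta^2$. So the event $B$ that it is at least $\theta$ has probability at least $\theta/2$.

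Take $v$ of law $\Q$, independent of $(w^-,w^+)$, and put $v^\pm=v[(0,1),w^\pm]$. Then $\zeta(v^\pm)=\zeta(w^\pm)$, and $v^\pm$ has the same law as $w^\pm$. This gives the first three claims. The fourth follows from \eqref{eq:zeta} if $x_*$ is small.
\end{proof}

\begin{theorem}\label{th:black}
Let $\Q$ be admissible and suppose that $\limsup_{x\to0}G(x)>0$. Then $\PP_k=\{0\}$ for every $k\ge1$, and the noise of $\Q$ is black.
\end{theorem}

\begin{proof}
The noise is not trivial, so by Lemma \ref{le:chaos} it suffices to show that $\Pi_1=0$. Let $F(v)=\int\varphi_1(x)v(0,x)\,\d x$. For $k\ge0$ let $I_k=(-(k+1)\delta,-k\delta)$ and
\[
F_k=\E[F|\FF_{I_k}],\qquad
D_k=\sup_{w\in\KK}\E\int\varphi_1(x)\,\big|v[I_k,w]-v\big|(0,x)\,\d x .
\]
Cells after time $0$ do not affect $F$. By \eqref{eq:condexp} and Lemma \ref{le:splice},
\begin{equation}\label{eq:Dsmall}
|F_k|\le D_k\le C\int\varphi_{1+k\delta}(x)\,x^{-\beta}e^{-x^2/(5\delta)}\d x\le C\delta^{1-\beta/2}.
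\end{equation}
The numbers $Q_\delta=\sum_k\|F_k\|_2^2=\|\Pi_{1,\delta}F\|_2^2$ decrease to $Q_0=\|\Pi_1F\|_2^2$.

Fix $0<\eta<\limsup_{x\to0}G(x)$ and take $x_*$ from Lemma \ref{le:tilt}. There are arbitrarily small $\delta=4^{-l}$ such that $G(\sqrt\delta\,x_0)\ge\eta$ for some $x_0\in[x_*,2x_*]$. We consider only these $\delta$. Apply Lemma \ref{le:tilt} to the image of $\Q$ under $\RR_{\sqrt\delta}$. On $B$, Lemma \ref{le:harnack} applies to $v^+,v^-,v$ and $v[(2,3),w]$, for any $w\in\KK$. Since $B$ is independent of $v$,
\[
c_0\,\E\big|v[(2,3),w]-v\big|(t,x)\le C\,\E(v^+-v^-)(t,x)=C\,\E[\zeta(v)v(t,x)],\qquad t\ge5 .
\]
Take $t=k+3$, undo the scaling, shift this time to $0$, and integrate against $\varphi_1$. The function $\zeta$ becomes $\FF_{I_{k+2}}$-measurable, so $D_k\le C\|F_{k+2}\|_2$ for $k\ge2$. Using \eqref{eq:Dsmall} for $k=0,1$, we get
\begin{equation}\label{eq:key}
\sum_kD_k^2\le C_1Q_\delta+o(1)\qquad(\delta\to0),
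\end{equation}
with $C_1$ independent of $\delta$.

Let $Y_k=\Pi_1F_k$. This is the $L^2$ limit of $\sum_I\E[F|\FF_I]$, where $I$ runs over finer and finer cells in $I_k$. The summands are independent and centered, and they are uniformly small by \eqref{eq:Dsmall}. By Lindeberg's theorem $Y_k$ is a centered Gaussian variable, possibly zero. Moreover,
\[
\sum_k\|Y_k\|_2^2=Q_0,\qquad\sum_k\|F_k-Y_k\|_2^2=Q_\delta-Q_0 .
\]
For $\lambda>0$, the event $\{|Y_k|\ge\lambda\|Y_k\|_2\}$ has probability at least some $q_\lambda>0$ depending only on $\lambda$. Averaging the inequality $Y_k^2\le2D_k^2+2(F_k-Y_k)^2$ over this event gives
\[
\lambda^2\|Y_k\|_2^2\le2D_k^2+2q_\lambda^{-1}\|F_k-Y_k\|_2^2 .
\]
Sum over $k$, use \eqref{eq:key}, and let $\delta\to0$. We find $\lambda^2Q_0\le2C_1Q_0$ for every $\lambda$, so $Q_0=0$. By \eqref{eq:key} again, $\sum_kD_k^2\to0$.

Finally, let $H$ be a Lipschitz function of finitely many integrals $\int\psi(x)v(t,x)\,\d x$, with $\psi\in C_c(0,\infty)$ and $t$ dyadic. Since $|\psi|\le C\varphi_1$, stationarity and \eqref{eq:condexp} give $\|\Pi_{1,\delta}H\|_2^2\le C_H\sum_kD_k^2$ for small $\delta$. Hence $\Pi_1H=0$. Such functions are dense in $L^2(\Q)$.
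\end{proof}

To apply the theorem we must show that fluctuations survive from one scale to the next. This is where $s<3$ enters.

\begin{lemma}\label{le:growth}
Let $s<3$. There is $\eta_0=\eta_0(s)>0$ with the following property. Let $v$ be a stationary centered random element of $\KK$ defined on a noise, and let $\zeta$ be a centered $\FF_{0,1}$-measurable variable with $|\zeta|\le1$. Let $c_0>0$ and $1\le M\le X$. Suppose that there are random elements $w^-\le w^+$ of $\KK$ such that:
\begin{enumerate}
\item $\E[\zeta v(t,x)]\ge c_0\,\E(w^+-w^-)(t,x)$ for all $(t,x)$;
\item $(w^+-w^-)(t_0,x_0)\ge1$ a.s., at some fixed point with $c_0\le x_0\le1$;
\item $\E\,w^\pm(t,x)^2\le\eta_0x^{-2\beta}$ for all $t$ and all $M<x<X$.
\end{enumerate}
Then $G(X)\ge cM^{-2N}X^{\beta-1}$, where $c$ depends only on $s$ and $c_0$.
\end{lemma}

\begin{proof}
Put $\alpha=(\beta-1)/2>0$ and choose $\eta_0$ with $2s\eta_0^{(s-1)/2}\le\alpha$. Let $V$ be the potential of $z=w^+-w^-$. By \eqref{eq:V}, $\E V(t,x)\le U(x)$, where $U=\alpha x^{-2}$ on $(M,X)$ and $U=N(N-1)x^{-2}$ elsewhere. Also $z(t_0,\cdot)\ge1/2$ on a deterministic interval $I$ of length $c$ around $x_0$. With $\xi$ and $\tau$ as in the proof of Lemma \ref{le:harnack}, the Feynman--Kac formula and Jensen's inequality give
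\[
\E z(t_0+t,X)\ge\tfrac12\,\E\Big[1_I(\xi_t)\,e^{-\int_0^tU(\xi_r)\d r};\ t<\tau\Big].
\]
We multiply by $e^{-t/X^2}$, integrate in $t$, and apply the strong Markov property at the hitting times of $M$ and of $1$.

Put $\tilde U=U+X^{-2}$. If $\psi>0$ is bounded and $\psi''\ge\tilde U\psi$ on $(a,\infty)$, then $\psi(\xi_t)e^{-\int_0^t\tilde U}$ is a bounded submartingale until $\xi$ hits $a$. So the passage from $x$ to $a$ has expected weight at least $\psi(x)/\psi(a)$. We can take $\psi=x^{-\alpha}e^{-Nx/X}$ for $a=M$, and $\psi=x^{-N}e^{-x/X}$ for $a=1$. The remaining integral, for the motion started at $1$, is at least $c$ by \eqref{eq:bessel}. Thus
\[
\int_0^\infty e^{-t/X^2}\,\E z(t_0+t,X)\,\d t\ge cM^{-N}X^{-\alpha}.
\]
By the Cauchy--Schwarz inequality,
\[
\int_\R\big(\E[\zeta v(t,X)]\big)^2\d t\ge cM^{-2N}X^{-2\alpha-2}.
\]
The integer time shifts of $\zeta$ are orthogonal and have norm at most $1$. By Bessel's inequality and stationarity, the left-hand side is at most $\E v(0,X)^2$. Since $2\beta-2\alpha-2=\beta-1$, the lemma follows.
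\end{proof}

\begin{proposition}\label{pr:return}
Let $s<3$ and $0<\eta\le\eta_0/8$. There are $R>2$ and $c>0$ such that every admissible law with $G(1)\ge\eta$ satisfies
\[
\max_{[2,R]}G\ge2\eta,\qquad\min_{[R,R^2]}G\ge c .
\]
\end{proposition}

\begin{proof}
Rescale so that $G(x_*)\ge\eta$, and apply Lemma \ref{le:tilt}. Let $(w^-,w^+)$ have the law of $(v^-,v^+)$ conditioned on $B$. The first two assumptions of Lemma \ref{le:growth} then hold. The choice $M=X$ makes the third one empty, so
\begin{equation}\label{eq:crude}
G(X)\ge cX^{-2N},\qquad X\ge1 .
\end{equation}

Suppose now that $G\le2\eta$ on $[1,X]$. Lemma \ref{le:splice}(iii) gives $|v^\pm-v|(t,x)\le Cx^{-2}$ for all $t$ and all $x\ge1$. Since $B$ is independent of $v$,
\[
x^{2\beta}\,\E\,w^\pm(t,x)^2\le4\eta+Cx^{2\beta-4},\qquad1\le x\le X .
\]
As $\beta<2$, the third assumption holds with some $M=M(s)$, provided that $X\ge M$. Then $2\eta\ge G(X)\ge cX^{\beta-1}$. This is false for a large $X=X(s,\eta)$. Put $R=X/x_*$ and undo the scaling. The first claim follows, and the second is a consequence of \eqref{eq:crude}.
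\end{proof}

\subsection{A single node}

Fix a vertex $\mv_i$ and write $L=L_i$, $b=b_i$ and $\kappa=\sum_{j\in\Gamma(\mv_i)}\mu_j$. We shall compare the network near $\mv_i$ with the problem
\begin{equation}\label{eq:single}
\partial_tv=\partial_x^2v-g(v)\quad(x>0),\qquad
\d v(t,0)=\big(\kappa\,\partial_xv(t,0)-bv(t,0)\big)\d t+\sigma\,\d L .
\end{equation}
Let $a_0^2$ be the Gaussian variance of $L$ and $\nu$ its L\'evy measure. Define $\eps=\eps(\sigma)>0$ by
\[
\eps^2\Big(a_0^2\sigma^2\eps^{4\beta}+\int\min(1,\sigma^2\eps^{4\beta}z^2)\,\nu(\d z)\Big)=1 .
\]
The left-hand side increases continuously from $0$ to $\infty$ with $\eps$. For fixed $\eps$ it tends to $\infty$ with $\sigma$, by Hypothesis \ref{hp2}. Hence $\eps\to0$ as $\sigma\to\infty$, and we assume from now on that $\eps$ is small. The function $W(t,y)=\eps^{2\beta}v(\eps^2t,\eps^2y)$ and its node value $q(t)=W(t,0)$ satisfy
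\begin{equation}\label{eq:micro}
\eps^2\partial_tW=\partial_y^2W-g(W),\qquad
\d q=\big(\kappa\,\partial_yW(t,0)-b\eps^2q\big)\d t+\d\tilde L ,
\end{equation}
where $\tilde L(t)=\sigma\eps^{2\beta}L(\eps^2t)$. Let $L^\flat$ be obtained from $\tilde L$ by replacing each jump of modulus greater than $1$ by its sign. By the choice of $\eps$, the process $L^\flat$ is a symmetric L\'evy martingale with $\E L^\flat(t)^2=t$.

\begin{lemma}\label{le:down}
There is a nonincreasing function $\omega:(0,\infty)\to(0,\infty)$, independent of $\eps$ and tending to $0$ at infinity, with the following property. Any two solutions of \eqref{eq:micro} on $t\ge0$ which have the same input and are bounded in modulus by $Ky^{-\beta}$ satisfy $\sup_{y\ge0}|W-W'|(t,y)\le\omega(t)$.
\end{lemma}

\begin{proof}
A function $\psi$ vanishing at infinity satisfies
\begin{equation}\label{eq:GN}
\|\psi\|_\infty^{(s+3)/2}\le C\int|\psi|^{(s+1)/2}|\psi'|\le C\int\big(|\psi'|^2+|\psi|^{s+1}\big).
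\end{equation}
Let $z=W-W'$ and $\EE=z(t,0)^2+\kappa\eps^2\int z^2$. Testing the equation with $z$ gives $\EE'\le-c\|z\|_\infty^{(s+3)/2}$. The bound $|z|\le2Ky^{-\beta}$ gives $\EE\le C(\|z\|_\infty^2+\|z\|_\infty)$. Hence
\[
\EE'\le-c\min\big(\EE^{(s+3)/4},\EE^{(s+3)/2}\big).
\]
Both exponents exceed $1$. So $\EE(t)$ has a bound which is independent of the initial data and tends to $0$ as $t\to\infty$. By the maximum principle $\|z(t)\|_\infty$ is nonincreasing, and therefore $ct\|z(2t)\|_\infty^{(s+3)/2}\le\EE(t)$.
\end{proof}

By this lemma, the solutions of \eqref{eq:single} started from zero at time $a$ converge as $a\to-\infty$, uniformly in space and locally uniformly in time. Their limit $v^\sigma$ is a stationary solution, and it is an odd and nondecreasing functional of the increments of $L$. By the Harris inequality, its law on $\KK$ has the first two properties of an admissible law. We write $G_\sigma$ for its function $G$.

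\begin{lemma}\label{le:good}
There are $c_1,C>0$ and an interval $J\subset(0,1)$, all independent of $\eps$, and an event $B_0$ with the following properties. The event $B_0$ depends only on the increments of $L$ on $[0,\eps^2]$, and $\P(B_0)\ge c_1$. It is nonnegatively correlated with every continuous nondecreasing function of $v^\sigma\in\KK$. On $B_0$,
\begin{equation}\label{eq:good}
v^\sigma(t,x)\ge K(x+\eps^2)^{-\beta}-C\eps^{-\beta},\qquad t\in\eps^2J,\ x\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $q^0$ and $q^\flat$ be the node values in \eqref{eq:micro} for the solutions started from zero at time $0$, with inputs $\tilde L$ and $L^\flat$. If $|q^\flat|\le M$ on $[0,t)$, then the corresponding $W$ is bounded by $M$ for $y>0$ up to time $t$. Testing with $(1-y)_+$ as in \eqref{eq:weak} then gives
\begin{equation}\label{eq:follow}
\big|q^\flat(t)-q^\flat(r)-L^\flat(t)+L^\flat(r)\big|\le C_M(t-r+\eps^2),\qquad0\le r\le t .
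\end{equation}
Choose $t_1\le1/4$ with $C_3t_1\le1/2$. By Doob's inequality, $|L^\flat|\le1$ on $[0,t_1]$ with probability at least $3/4$. On that event, \eqref{eq:follow} and a first exit argument give $|q^\flat|\le2$ on $[0,t_1]$.

Put $H=K+\omega(t_1)+4$ and choose $t_2\le1/4$ with $2C_{H+6}t_2\le1/2$. For $h\le1$ we have $\E L^\flat(h)^4\le4h$. The Paley--Zygmund inequality and symmetry give $\P(L^\flat(h)\ge\sqrt h/2)\ge h/16$. Dividing $[0,t_2]$ into sufficiently many equal parts, we deduce that $\P(L^\flat(t_2)\ge H)\ge c$.

By symmetry, the strong Markov property and Doob's inequality, the following event has probability at least $c$. The process $L^\flat(t_1+\cdot)-L^\flat(t_1)$ first leaves $(-H,H)$ by time $t_2$, it does so upwards, and it then stays within $1$ of its exit value for a time $2t_2$. This event is independent of the previous one, and the overshoot at the exit is at most $1$. On the intersection of the two events, \eqref{eq:follow} gives $|q^\flat|\le H+5$ up to time $t_1+2t_2$, and
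\begin{equation}\label{eq:high}
q^\flat\ge K+\omega(t_1)\qquad\text{on }[t_1+t_2,t_1+2t_2].
\end{equation}

Let $B_0$ be the event that \eqref{eq:high} holds with $q^0$ in place of $q^\flat$. Delete from $L^\flat$ the jumps which come from jumps of $\tilde L$ below $-1$. This increases the solution, and the new input is independent of the deleted jumps. With probability at least $e^{-1}$ there are no such jumps in $[0,1]$, and then the increments of $\tilde L$ dominate those of the new input. Hence $\P(B_0)\ge c_1$. The correlation property follows from the Harris inequality.

On $B_0$, Lemma \ref{le:down} gives $v^\sigma(t,0)\ge K\eps^{-2\beta}$ for $t\in\eps^2[t_1+t_2,t_1+2t_2]$. At these times $z=(K(x+\eps^2)^{-\beta}-v^\sigma)_+$ vanishes at $x=0$ and satisfies $\partial_tz\le\partial_x^2z-cz^s$. So $z\le C(t-\eps^2(t_1+t_2))^{-\beta/2}$. This proves \eqref{eq:good} with $J=[t_1+3t_2/2,t_1+2t_2]$.
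\end{proof}

The next lemma shows that the node forgets both its past and the rest of the network. Put $r_0=\frac12\min_j\ell_j$.

\begin{lemma}\label{le:memory}
For every $T>0$ there are $C_T$ and events $\Omega_\sigma$ with $\P(\Omega_\sigma)\to1$, on which the following holds. Let $(u_j)$ be either the network solution on the edges at $\mv_i$, or a solution of \eqref{eq:single} bounded in modulus by $Kx^{-\beta}$, regarded as one edge of weight $\kappa$. Assume that its input at the node has the same increments on $[0,T]$ as that of $v^\sigma$. Then
\begin{equation}\label{eq:memory}
|u_j-v^\sigma|(t,x)\le C_T\big(\eps^{1/3}t^{-\beta/2}+xt^{-(1+\beta)/2}+\sqrt x\,\big)
\end{equation}
for $\eps^2|\log\eps|^3\le t\le T$ and $0\le x\le r_0$.
\end{lemma}

\begin{proof}
Put $z_j=u_j-v^\sigma$, let $z(t)$ be their common node value, and let $a(t)=\sup_{[t,T]}|z|$. On $(0,r_0)$ we have $|z_j|\le Cx^{-\beta}$ and $|h_j(u_j)|\le C/x$. Thus $\partial_t|z_j|\le\partial_x^2|z_j|+C/x$. A multiple of $\sqrt x$ dominates both this source and the values at $r_0$. Comparison from time $t/2$ and \eqref{eq:P} give
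\begin{equation}\label{eq:barrier}
|z_j(t,x)|\le a(t/2)+Cxt^{-(1+\beta)/2}+C\sqrt x .
\end{equation}
It remains to estimate $a$.

Let $\chi$ equal $1$ on $[0,\eps]$, vanish beyond $2\eps$, and be affine in between. Put $\psi_j=\chi z_j$ and $m(t)=\max_j\sup_{\eps\le x\le2\eps}|z_j(t,x)|$. Define
\[
\EE=z^2+\sum_j\mu_j\int\psi_j^2,\qquad
\DD=\sum_j\mu_j\int\big(|\partial_x\psi_j|^2+|v^\sigma|^{s-1}\psi_j^2+|\psi_j|^{s+1}\big).
\]
By \eqref{eq:GN}, $\DD\ge c\EE^{(s+3)/4}$. Test the equations for $z_j$ with $\mu_j\chi^2z_j$ and add the node equation multiplied by $z$. The fluxes cancel. The potential $V_j$ of $z_j$ is at least $c(|u_j|+|v^\sigma|)^{s-1}$, so Hypothesis \ref{hp1} gives $|h_j(u_j)z_j|\le\frac12V_jz_j^2+C$. The term $\gamma_iz$ is absorbed by $\DD$, up to a constant. We obtain
\begin{equation}\label{eq:energy}
\EE'\le-c\DD+C(1+m^2/\eps).
\end{equation}
Since $m\le C\eps^{-\beta}$ and $(s+3)/4>1$, it follows that $\EE(t)\le\eps^{-C}$ for $t\ge\eps^2$, whatever the initial data.

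Let $B_k$ be the shift of $B_0$ by $k\eps^2$. These events are independent. On $B_k$, \eqref{eq:good} gives $|v^\sigma|^{s-1}\ge c\eps^{-4}$ for $t\in\eps^2(k+J)$ and $x\le\eps^2$. We also have
\[
z^2\le2\eps^{-2}\int_0^{\eps^2}\psi_j^2+2\eps^2\int|\partial_x\psi_j|^2,\qquad
\int\psi_j^2\le C\eps^2\int|\partial_x\psi_j|^2 .
\]
Hence $\DD\ge c\eps^{-2}\EE$ at those times.

Let $l=\lceil|\log\eps|^2\rceil$. Let $\Omega_\sigma$ be the event that, among any $l$ consecutive indices in $[0,T\eps^{-2}]$, at least $c_1l/2$ of the events $B_k$ occur. By Hoeffding's inequality, its complement has probability at most $C_T\eps^{-2}e^{-cl}\to0$. On $\Omega_\sigma$, integrating \eqref{eq:energy} over $[t-2l\eps^2,t]$ gives
\[
\EE(t)\le e^{-cl}\eps^{-C}+Cl\eps^2\Big(1+\eps^{-1}\sup_{[t/2,t]}m^2\Big),\qquad4l\eps^2\le t\le T .
\]
By \eqref{eq:barrier}, $\sup_{[t/2,t]}m\le a(t/4)+C_Tt^{-\beta/2}$. Thus, for small $\eps$ and the same range of $t$,
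\[
a(t)\le\eps^{1/3}\big(a(t/4)+C_Tt^{-\beta/2}\big).
\]
Starting from $a\le\eps^{-C}$, a bounded number of iterations gives $a(t)\le C_T\eps^{1/3}t^{-\beta/2}$ for $t\ge Cl\eps^2$. Insert this in \eqref{eq:barrier}.
\end{proof}

\begin{proposition}\label{pr:limit}
\begin{enumerate}
\item[]
\item[(i)] Let $\sigma\to\infty$ along a sequence, and let $\eps|\log\eps|^2\le\rho_\sigma\le1$. Every limit point of the laws of $\RR_{\rho_\sigma}v^\sigma$ is admissible.
\item[(ii)] If $s<3$, there is $c>0$ such that every limit point of the laws of $v^\sigma$ satisfies $G\ge c$ on $(0,1]$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The first two properties pass to weak limits. For the third, let $L'$ be an independent copy of $L$. Let $L''$ have the increments of $L$ before time $0$ and those of $L'$ afterwards. Consider a joint limit $(v,v',v'')$ of the three rescaled stationary solutions. They have the same law, $v$ and $v'$ are independent, and $v''=v$ for $t\le0$. Lemma \ref{le:memory} applies to the solutions driven by $L'$ and $L''$. After rescaling, its bound holds for $|\log\eps|^{-1}\le t\le T$ and $x\le r_0$. Therefore $v''\sim v'$ on $(0,\infty)$, that is, $v''=v[(0,\infty),v']$.

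(ii) Fix $\eta=c_1\eta_0/8$. We first show that, for large $\sigma$,
\begin{equation}\label{eq:start}
G_\sigma(\rho)\ge\eta\qquad\text{for some }\rho\in[\eps|\log\eps|^2,\sqrt\eps\,].
\end{equation}
Let $w=\RR_\eps v^\sigma$ and $\zeta=1_{B_0}-\P(B_0)$. By Lemma \ref{le:good} and Strassen's theorem there are $w^-\le w^+$ such that $w^-$ has the law of $w$, and $w^+$ has the law of $w$ given $B_0$. Then $\E[\zeta w]=\P(B_0)\,\E(w^+-w^-)$. By \eqref{eq:good}, $w^+(t_0,x_0)\ge1$ a.s., for a fixed $t_0\in J$ and a small $x_0$ independent of $\eps$. By symmetry, the event $\{w^-(t_0,x_0)\le0\}$ has probability at least $1/2$. We condition the pair on this event. Its second moments are then at most $2/c_1$ times those of $w$.

If \eqref{eq:start} fails, Lemma \ref{le:growth} applies with $M=|\log\eps|^2$ and $X=\eps^{-1/2}$. It gives
\[
K^2\ge G_\sigma(\sqrt\eps)\ge c\,|\log\eps|^{-4N}\eps^{-(\beta-1)/2},
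\]
which is false for small $\eps$. This proves \eqref{eq:start}.

Next let $R$ be as in Proposition \ref{pr:return}. For large $\sigma$, whenever $\rho\in[\eps|\log\eps|^2,1]$ and $G_\sigma(\rho)\ge\eta$, there is $\rho'\in[2\rho,R\rho]$ with $G_\sigma(\rho')\ge\eta$. Indeed, by (i), a sequence of counterexamples would produce an admissible law with $G(1)\ge\eta$ and $G\le\eta$ on $[2,R]$.

Starting from \eqref{eq:start}, we conclude that every interval $[x,Rx]$ with $\sqrt\eps\le x\le1$ contains a point where $G_\sigma\ge\eta$. Weak convergence on $\KK$ implies locally uniform convergence of $G_\sigma$. So a limit law has the same property for all $0<x\le1$. Given such an $x$, choose $\rho\in[x/R^2,x/R]$ with $G(\rho)\ge\eta$. The second inequality of Proposition \ref{pr:return}, rescaled by $\rho$, gives $G(x)\ge c$.
\end{proof}

\subsection{Subcubic nonlinearity}

Let $\CC$ be the space of families $(u_j)$ of continuous functions on $[0,\infty)\times(0,\ell_j)$, with locally uniform convergence. Let $\mathsf C_k$ be the orthogonal projection on the $k$-th Wiener--It\^o chaos of $(L_1,\dots,L_n)$. This is the space of multiple integrals of order $k$ with respect to the Gaussian parts and the compensated jump measures \cite{Ito}.

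\begin{theorem}\label{th:main}
Assume Hypotheses \ref{hp1} and \ref{hp2}, with $2<s<3$.
\begin{enumerate}
\item[(i)] The laws of $u^\sigma$ are tight in $\CC$. Every limit point as $\sigma\to\infty$ is the law of a random classical solution $u$ of \eqref{eq:edge}, defined on a black noise $(\FF_{a,b})$. For all $0\le a<b$, the $\sigma$-field generated by $(u(t))_{a\le t\le b}$ equals, up to null sets, the one generated by $u(a)$ and $\FF_{a,b}$.
\item[(ii)] For every $t>0$ and every interior point $x$ of an edge, $\liminf_{\sigma\to\infty}\Var u_j^\sigma(t,x)>0$. If the distance $x$ from a vertex is small enough, depending on $t$, then
\[
c\,x^{-4/(s-1)}\le\liminf_{\sigma\to\infty}\Var u_j^\sigma(t,x)\le\limsup_{\sigma\to\infty}\Var u_j^\sigma(t,x)\le C\,x^{-4/(s-1)} .
\]
\item[(iii)] Let $H:\CC\to\R$ be continuous and depend only on a bounded time interval. Then
\[
\lim_{\sigma\to\infty}\|\mathsf C_kH(u^\sigma)\|_2=0\qquad\text{for every }k\ge1 .
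\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Identification of the limits.} This part of the proof also applies to $s=3$. Let $v_1^\sigma,\dots,v_n^\sigma$ be the stationary solutions of \eqref{eq:single} attached to the vertices. They are independent. Let $\MM\subset\KK^n\times\CC$ be the set of pairs $(v,u)$ such that $u$ solves \eqref{eq:edge} with the given initial datum, obeys \eqref{eq:KOnet}, and satisfies
\begin{equation}\label{eq:bc}
|u_j-v_i|(t,x)\le C_T\big(xt^{-(1+\beta)/2}+\sqrt x\,\big),\qquad0<t\le T,\ 0<x\le r_0,
\end{equation}
for all $i$, all $j\in\Gamma(\mv_i)$ and all integers $T\ge1$. By interior estimates, $\MM$ is compact and all the $u^\sigma$ lie in one compact subset of $\CC$. In particular their laws are tight and $H(u^\sigma)$ is bounded. By Lemma \ref{le:memory}, every joint limit of $((v_i^\sigma)_i,u^\sigma)$ is carried by $\MM$.

Let $u_j,u_j'$ be two solutions of \eqref{eq:edge} obeying \eqref{eq:KOnet}. Suppose that $(u_j-u_j')_+$ tends to $0$ at both ends of the edge, locally uniformly in $t\in(a,b)$. Testing with $\sin(\pi x/\ell_j)$ gives, for $a\le t\le b$,
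\begin{equation}\label{eq:L1}
\int(u_j-u_j')_+(t,x)\sin\frac{\pi x}{\ell_j}\,\d x\le e^{C(t-a)}\int(u_j-u_j')_+(a,x)\sin\frac{\pi x}{\ell_j}\,\d x .
\end{equation}
The endpoints in time are again reached by dominated convergence, since $\beta<2$. Hence $\MM$ is the graph of a nondecreasing map $u=\Psi(v)$, which is continuous because its graph is compact. By Proposition \ref{pr:limit}(i), every limit of $u^\sigma$ has the form $\Psi(v)$, where $v_1,\dots,v_n$ are independent and have admissible laws.

\emph{Proof of (i).} By Proposition \ref{pr:limit}(ii), Theorem \ref{th:black} and Lemma \ref{le:chaos}, the product of the noises of $v_1,\dots,v_n$ is black and has $\PP_k=\{0\}$ for all $k$. Take $(v,u)$ and $(v',u')$ in $\MM$. If $u=u'$ on $[a,b]$, then \eqref{eq:bc} gives $v_i\sim v_i'$ on $(a,b)$, so $(v_i)_{(a,b)}=(v_i')_{(a,b)}$ for all $i$. Conversely, these equalities and $u(a)=u'(a)$ imply $u=u'$ on $[a,b]$, by \eqref{eq:L1}. Two continuous maps from a compact metric space to metric spaces generate the same $\sigma$-field if they have the same fibres. This proves (i).

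\emph{Proof of (ii).} It suffices to consider a limit $u=\Psi(v)$. The two-sided bound follows from \eqref{eq:KO}, \eqref{eq:bc} and Proposition \ref{pr:limit}(ii).

For an arbitrary point $(t,x)$, let $\mv_i$ be an end of $\me_j$. For small $x'$, the same bounds show that $u_j(t/2,x')$ is strictly positively correlated with $\zeta=K^{-1}(x')^\beta v_i(t/2,x')$. By Strassen's theorem there are $v^-\le v^+$ such that $v^-$ has the law of $v$, and $v^+$ has this law multiplied by $1+\zeta$. Then $\Psi(v^-)\le\Psi(v^+)$, with strict inequality at $(t/2,x')$ with positive probability. By the strong maximum principle, the inequality is then strict at $(t,x)$ as well. So $\E[\zeta u_j(t,x)]>0$, and $u_j(t,x)$ is not constant.

\emph{Proof of (iii).} We may pass to a sequence along which the laws of $v^\sigma=(v_i^\sigma)_i$ converge. Let $H$ depend only on $[0,T]$, with $T$ an integer. Fix $\delta$ and a union $S$ of $\delta$-cells in $(0,T)$. Let $L'$ be an independent copy of $L=(L_i)_i$, and let $L^S$ have the increments of $L'$ on $S$ and those of $L$ elsewhere. Apply Lemma \ref{le:memory} on each cell in $(0,T)$, and after time $T$. As in Proposition \ref{pr:limit}(i), we find that $(v^\sigma(L),v^\sigma(L^S))$ converges in law to $(v,v[S,v'])$, with $v'$ an independent copy of $v$. Hence
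\[
\E\big[H(u^\sigma(L))\,H(u^\sigma(L^S))\big]\longrightarrow\E\big[H(\Psi(v))\,H(\Psi(v[S,v']))\big].
\]
Each side is the sum of the squared norms of those Hoeffding components which involve no cell of $S$. On the left they are taken for the L\'evy noise, and on the right for the black noise. By inclusion and exclusion, the norm of each component converges.

A multiple integral of order $k$ over $[0,T]$ is centered, and it is a sum of variables depending on at most $k$ cells each. Therefore
\[
\limsup_{\sigma\to\infty}\|\mathsf C_kH(u^\sigma)\|_2\le\lim_{\sigma\to\infty}\|\Pi_{k,\delta}H(u^\sigma)\|_2=\|\Pi_{k,\delta}H(\Psi(v))\|_2 .
\]
The right-hand side tends to $0$ with $\delta$, because $\PP_k=\{0\}$.
\end{proof}

\begin{remark}
Suppose that the $L_i$ have no Gaussian part, and fix $\theta\in(0,1)$. Delete each impulse independently with probability $\theta$, and add independent impulses at $\theta$ times the original intensity. By Mehler's formula \cite[Chapter 20]{LP}, averaging over this operation multiplies the $k$-th chaos by $(1-\theta)^k$. By (iii), the responses to the original and the modified input are asymptotically independent, however small $\theta$ is. Part (iii) also shows that $u^\sigma$ is asymptotically independent of $L$ itself. In view of (ii), $u^\sigma$ does not converge in probability along any sequence $\sigma\to\infty$.
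\end{remark}

\subsection{The FitzHugh-Nagumo exponent}

The criterion of Theorem \ref{th:black} also shows that Theorem \ref{th:main} does not extend to $s=3$.

\begin{theorem}\label{th:cubic}
Assume Hypotheses \ref{hp1} and \ref{hp2}, with $s=3$. As $\sigma\to\infty$, $u^\sigma$ converges in probability in $\CC$ to the deterministic solution of \eqref{eq:edge} with the given initial datum and with zero Dirichlet conditions at both ends of every edge.
\end{theorem}

\begin{proof}
By the first part of the proof of Theorem \ref{th:main}, including \eqref{eq:L1}, it suffices to show that every admissible law is concentrated on $v=0$. Fix $h>0$ and let $F(v)=\int\varphi_h(x)v(0,x)\,\d x$. Let $v,w$ be independent with the given law, and let $I_k$ be as in the proof of Theorem \ref{th:black}. Since $\beta=1$, Lemma \ref{le:splice}(iii) gives
\[
\big\|(v-v[I_k,w])(-k\delta,x)\big\|_2\le Cx^{-1}\min\big(G(x)^{1/2},e^{-x^2/(5\delta)}\big).
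\]
Using Lemma \ref{le:splice}(i) and $\varphi_{h+k\delta}(x)\le x(h+k\delta)^{-3/2}$, we obtain
\begin{align*}
\sum_J|J|\,\|F_J\|_2^2&=\frac12\sum_k\big\|F(v)-F(v[I_k,w])\big\|_2^2\\
&\le C_h\Big(\int_0^\infty\min\big(G(\sqrt\delta\,x)^{1/2},e^{-x^2/5}\big)\,\d x\Big)^2 .
\end{align*}
If $G(x)\to0$ as $x\to0$, the right-hand side tends to $0$ with $\delta$, so the centered variable $F$ vanishes. Otherwise Theorem \ref{th:black} applies. The right-hand side is bounded, so $\|F-\Pi_{k,\delta}F\|_2^2\le C_h/k$. Letting first $\delta\to0$ and then $k\to\infty$ again gives $F=0$. This holds for all $h$, and uniqueness for the Laplace transform yields $v(0,\cdot)=0$. By stationarity, $v=0$.
\end{proof}

\begin{remark}
The FitzHugh-Nagumo drift $u(u-1)(a-u)$ equals $-(u-\theta)^3$ plus an affine function, where $\theta=(1+a)/3$. If $a$ is the same on all edges, Theorem \ref{th:cubic} applies to $u-\theta$. A strong input satisfying Hypothesis \ref{hp2} then disconnects the edges. Each of them behaves as if its ends were clamped at the inflection point $\theta$.
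\end{remark}

\begin{remark}
Parts (ii) and (iii) of Theorem \ref{th:main} hold for the whole family $u^\sigma$, whereas part (i) describes its limit points. We expect that for $2<s<3$ the law of $v^\sigma$ has a single limit, invariant under the scalings $\RR_\rho$ and independent of the L\'evy process. The arguments above do not prove this. For $s\le2$ the function $x^{1-\beta}$ is not integrable at $0$, and the proof of Lemma \ref{le:splice} fails.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AB} E.~Al\`os and S.~Bonaccorsi, \emph{Stochastic partial differential equations with Dirichlet white-noise boundary conditions}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{38} (2002), 125--154.

\bibitem{BKS} I.~Benjamini, G.~Kalai, and O.~Schramm, \emph{Noise sensitivity of Boolean functions and applications to percolation}, Publ. Math. IH\'ES \textbf{90} (1999), 5--43.

\bibitem{BMZ} S.~Bonaccorsi, C.~Marinelli, and G.~Ziglio, \emph{Stochastic FitzHugh-Nagumo equations on networks with impulsive noise}, Electron. J. Probab. \textbf{13} (2008), 1362--1379.

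\bibitem{BM} S.~Bonaccorsi and D.~Mugnolo, \emph{Long-time behavior of stochastically perturbed neuronal networks}, arXiv:0807.4057.

\bibitem{BGPR} Z.~Brze\'zniak, B.~Goldys, S.~Peszat, and F.~Russo, \emph{Second order PDEs with Dirichlet white noise boundary conditions}, arXiv:1305.5324.

\bibitem{CD} B.~Castillo and A.~Dunlap, \emph{McKean-Vlasov limits of scaling-critical reaction-diffusion equations with random initial data}, arXiv:2509.06260.

\bibitem{DZ} G.~Da~Prato and J.~Zabczyk, \emph{Evolution equations with white-noise boundary conditions}, Stochastics Stochastics Rep. \textbf{42} (1993), 167--182.

\bibitem{EPW} J.~D. Esary, F.~Proschan, and D.~W. Walkup, \emph{Association of random variables, with applications}, Ann. Math. Statist. \textbf{38} (1967), 1466--1474.

\bibitem{FKS} M.~Fkirine, M.~Kov\'acs, and E.~Sikolya, \emph{On the strong Feller property of the heat equation on quantum graphs with Kirchoff noise}, arXiv:2401.11866.

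\bibitem{GRZ} S.~Gabriel, T.~Rosati, and N.~Zygouras, \emph{The Allen-Cahn equation with weakly critical random initial datum}, Probab. Theory Related Fields \textbf{192} (2025), 1373--1446.

\bibitem{GH} M.~Gerencs\'er and M.~Hairer, \emph{Boundary renormalisation of SPDEs}, arXiv:2110.03656.

\bibitem{GT} Y.~Gu and L.-C. Tsai, \emph{Stochastic heat flow is a black noise}, preprint, 2025.

\bibitem{HRW} M.~Hairer, M.~D. Ryser, and H.~Weber, \emph{Triviality of the 2D stochastic Allen-Cahn equation}, Electron. J. Probab. \textbf{17} (2012), no.~39.

\bibitem{HP} Z.~Himwich and S.~Parekh, \emph{The directed landscape is a black noise}, preprint, 2024.

\bibitem{Ito} K.~It\^o, \emph{Spectral type of the shift transformation of differential processes with stationary increments}, Trans. Amer. Math. Soc. \textbf{81} (1956), 253--263.

\bibitem{KKO} T.~Kamae, U.~Krengel, and G.~L. O'Brien, \emph{Stochastic inequalities on partially ordered spaces}, Ann. Probab. \textbf{5} (1977), 899--912.

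\bibitem{Ke} J.~B. Keller, \emph{On solutions of $\Delta u=f(u)$}, Comm. Pure Appl. Math. \textbf{10} (1957), 503--510.

\bibitem{KS} M.~Kov\'acs and E.~Sikolya, \emph{On the parabolic Cauchy problem for quantum graphs with vertex noise}, arXiv:2207.01944.

\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson process}, Cambridge University Press, Cambridge, 2018.

\bibitem{MV} M.~Marcus and L.~V\'eron, \emph{Semilinear parabolic equations with measure boundary data and isolated singularities}, J. Anal. Math. \textbf{85} (2001), 245--290.

\bibitem{MR} D.~Mugnolo and S.~Romanelli, \emph{Dynamic and generalized Wentzell node conditions for network equations}, Math. Methods Appl. Sci. \textbf{30} (2007), 681--706.

\bibitem{Os} R.~Osserman, \emph{On the inequality $\Delta u\ge f(u)$}, Pacific J. Math. \textbf{7} (1957), 1641--1647.

\bibitem{PY} C.~Piernot and K.~Ying, \emph{Central limit theorem for the Allen-Cahn equation with supercritical random initial conditions}, arXiv:2604.08623.

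\bibitem{Sa} S.~Salsa, \emph{Some properties of nonnegative solutions of parabolic differential operators}, Ann. Mat. Pura Appl. \textbf{128} (1981), 193--206.

\bibitem{SS} O.~Schramm and S.~Smirnov, \emph{On the scaling limits of planar percolation}, with an appendix by C.~Garban, Ann. Probab. \textbf{39} (2011), 1768--1814.

\bibitem{Ts} B.~Tsirelson, \emph{Nonclassical stochastic flows and continuous products}, Probab. Surv. \textbf{1} (2004), 173--298.

\bibitem{TV} B.~S. Tsirelson and A.~M. Vershik, \emph{Examples of nonlinear continuous tensor products of measure spaces and non-Fock factorizations}, Rev. Math. Phys. \textbf{10} (1998), 81--145.

\end{thebibliography}

\end{document}
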